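# Grounded Repairs and the Classification of Structural Semantics for Active Integrity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several semantics compete for the role of selecting the intended repairs of a database under active integrity constraints, and the choice among them has been argued mostly through examples. We treat this choice as a classification problem, for finite sets of ground constraints. We call a semantics *structural* if it accepts some nonempty set of updates and satisfies four postulates: locality, monotonicity, substitution and modularity. None of these demands minimality or support.

We prove that the structural semantics correspond bijectively to the nonempty homomorphism-closed classes of certain marked hypergraphs. There are continuum many of them. Exactly eight also allow a disjunction to be abbreviated by a new atom. Exactly three depend only on the repair operator when the constraints are normal: its fixpoints, its minimal fixpoints and its grounded fixpoints.

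This gives three characterizations of grounded repairs among the structural semantics. They form the largest one that uses only actions occurring in rule heads. They form the only operator-based one in which heads have any effect. They also form the only one of the eight that is stratifiable, is invariant under normalization and extends classical repairs.

**Keywords:** active integrity constraints, grounded fixpoints, database repair, representation theorems

## 1 Introduction

An integrity constraint describes states that a database must avoid. An active integrity constraint (AIC) [14] also lists, in its head, the updates that may be used to leave those states. It has proved difficult to say which repairs a set of such rules selects. Founded repairs [7] allow actions to support each other in a circle. Justified repairs [8] prevent this, but exclude some natural repairs and are sensitive to the way heads are written. Well-founded repairs [11] cannot be computed stratum by stratum [9].

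Cruz-Filipe [10] associated an operator with every set of AICs and applied to it the grounded fixpoints of Bogaerts, Vennekens and Denecker [4]. He showed that the resulting *grounded repairs* avoid these defects, and advocated them as the best account of a good repair. For rules with several actions he had to choose a notion of groundedness for non-deterministic operators. He found that it disagrees with justified repairs, and left the semantics of such rules for further study.

A comparison of known proposals says nothing about semantics that have not yet been proposed. In this work we therefore start from an arbitrary function that selects weak repairs. We require only that its verdicts survive certain changes to the rules, such as adding a satisfied constraint, identifying two atoms or composing two modules. The semantics that accepts every weak repair meets all these requirements, as does the classical semantics of minimal repairs. We prove three classification theorems.

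- Under four postulates, every non-trivial semantics works by applying one fixed test at *every* proper subset of the repair. The possible tests are exactly those closed under homomorphisms (Theorem 10). Thus the quantification over subsets in the definition of groundedness is forced.
- A fifth postulate, on abbreviations, reduces these continuum many semantics to exactly eight (Theorem 16). Grounded repairs are the only one of the eight that is stratifiable, invariant under normalization and conservative over classical repairs (Corollary 17).
- If we require instead that normal sets of AICs with the same operator have the same repairs, then exactly three semantics remain (Theorem 20). Two of them ignore heads. The third is the grounded semantics, for normal and non-normal AICs alike.

All results concern two-valued semantics for finite sets of ground AICs. The postulates do exclude some proposals. Founded and well-founded repairs violate them, and so do justified repairs unless the rules are first normalized.

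**Related work.** Caroprese and Truszczyński [8] compare a range of semantics for AICs and prove that they are invariant under shifting. They expressly refrain from selecting one. Bogaerts and Cruz-Filipe [2, 3] continue the work in [10], deriving further semantics, some of them three-valued, and stratification results from approximation fixpoint theory. Bienvenu and Bourgaux [1] give conditions under which founded, grounded and justified repairs coincide. These works study particular semantics, and we know of no earlier classification of all semantics for AICs that satisfy given postulates.

The closest precedents in method come from logic programming. Dix [12] organized semantics by their abstract properties, and Brass and Dix [5] characterized disjunctive stable models through partial evaluation. The choice of principles is still debated there [20]. Unfolding is not among our postulates.

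Several ingredients are borrowed. Our reducts are modeled on those of Gelfond and Lifschitz [15], and our tests generalize the unfounded sets of Leone, Rullo and Scarcello [17]. Modularity is related to splitting [18] and parallelization [9], monotonicity to Maskin's condition in social choice [19], and abbreviation to Tseitin's extension rule [21]. The loops used in our proofs resemble the saturation technique of Eiter and Gottlob [13].

## 2 Preliminaries

We fix notation, mostly following [8, 10], and recall the properties by which semantics have been compared.

**Active integrity constraints.** Let $\mathit{At}$ be a countably infinite set of atoms. A *database* is a finite subset of $\mathit{At}$. An *action* is an insertion $+a$ or a deletion $-a$. These two actions are *dual*, and $\alpha^D$ denotes the dual of $\alpha$. We put $\mathsf{lit}(+a)=a$ and $\mathsf{lit}(-a)=\neg a$. A set $U$ of actions is *consistent* if it contains no two dual actions, and then $U(\mathit{DB})$ is the result of applying it to $\mathit{DB}$.

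An AIC is a rule $r$ of the form
$$\ell_1,\dots,\ell_n\supset\alpha_1\mid\dots\mid\alpha_k\qquad(n,k\ge1)$$
whose body contains every $\mathsf{lit}(\alpha_i^D)$. The remaining body literals form the set $\mathsf{nup}(r)$. The rule is *applicable* in the databases that satisfy its body. It is *normal* if $k=1$, and its head is *maximal* if $\mathsf{nup}(r)=\emptyset$. Sets $\eta$ of AICs are always finite. The *normalization* $\mathcal N(\eta)$ replaces each rule by $k$ normal rules with the same body, one for each action.

A *weak repair* for $\langle\mathit{DB},\eta\rangle$ is a finite set $U$ of actions, each of which changes $\mathit{DB}$, such that no rule is applicable in $U(\mathit{DB})$. A *repair* is an inclusion-minimal weak repair.

**Definition 1.** Let $U$ be a weak repair for $\langle\mathit{DB},\eta\rangle$.

- $U$ is *founded* if each $\alpha\in U$ is in the head of a rule applicable in $(U\setminus\{\alpha\})(\mathit{DB})$.
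- $U$ is *well-founded* if its actions can be executed in some order so that each is in the head of a rule applicable at that moment.
- $U$ is *grounded* if, for each $V\subsetneq U$, some rule applicable in $V(\mathit{DB})$ has a head action in $U\setminus V$.
- Let $\mathsf{ne}$ be the set of actions that change neither $\mathit{DB}$ nor $U(\mathit{DB})$. Call a set $Z$ of actions *closed* if it meets the head of every $r\in\eta$ with $\mathsf{nup}(r)\subseteq\mathsf{lit}(Z)$. Then $U$ is *justified* if $U\cup\mathsf{ne}$ is minimal among the closed supersets of $\mathsf{ne}$.

**The repair operator.** A set $\eta$ *proposes* an action in a database if the action is in the head of an applicable rule. For normal $\eta$, the operator $\mathcal T_\eta^{\mathit{DB}}$ of [10] takes a set $V$ of changes to $\mathit{DB}$, performs all actions proposed in $V(\mathit{DB})$, and returns the resulting net change to $\mathit{DB}$. Its fixpoints, minimal fixpoints and grounded fixpoints are the weak repairs, the repairs and the grounded repairs, respectively [10].

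For general $\eta$ the operator is non-deterministic, since it picks one action from each applicable rule. Groundedness is then defined in [10] through the union of the possible results, which gives the condition in Definition 1.

**Semantics.** Write $\eta_1\prec\eta_2$ if no atom in a head of $\eta_2$ occurs in $\eta_1$, while some atom in a head of $\eta_1$ occurs in $\eta_2$. In this situation $U_i$ denotes the set of actions of $U$ that occur in heads of $\eta_i$.

**Definition 2.** A *semantics* $\mathcal S$ assigns to each $\langle\mathit{DB},\eta\rangle$ a set $\mathcal S(\mathit{DB},\eta)$ of weak repairs, which it *accepts*. It is:

- *non-trivial* if it accepts some nonempty weak repair;
- *head-sensitive* if $\mathcal S(\mathit{DB},\eta)\ne\mathcal S(\mathit{DB},\eta')$ for some $\mathit{DB}$ and some $\eta,\eta'$ with the same rule bodies;
- *conservative* if it accepts exactly the repairs whenever all heads are maximal;
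- *invariant under normalization* if $\mathcal S(\mathit{DB},\eta)=\mathcal S(\mathit{DB},\mathcal N(\eta))$ always holds;
- *stratifiable* if, whenever $\eta_1\prec\eta_2$, we have $U\in\mathcal S(\mathit{DB},\eta_1\cup\eta_2)$ iff $U=U_1\cup U_2$, $U_1\in\mathcal S(\mathit{DB},\eta_1)$ and $U_2\in\mathcal S(U_1(\mathit{DB}),\eta_2)$.

Conservativity expresses that a rule with a maximal head states no preference, and so should behave as an ordinary integrity constraint.

## 3 Postulates for Repair Semantics

We first isolate the part of a set of AICs that concerns a given weak repair. The postulates are then stated in terms of that part.

**Reducts.** Let $U$ be a weak repair for $\langle\mathit{DB},\eta\rangle$. A rule is *live* if it is applicable in $V(\mathit{DB})$ for some $V\subseteq U$. With a live rule $r$ we associate the sets
$$P=\{\alpha\in U\mid\mathsf{lit}(\alpha)\in\mathsf{body}(r)\},\quad Q=\{\alpha\in U\mid\mathsf{lit}(\alpha^D)\in\mathsf{body}(r)\},\quad H=\mathsf{head}(r)\cap U.$$
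For $V\subseteq U$, the rule is applicable in $V(\mathit{DB})$ exactly when $P\subseteq V$ and $Q\cap V=\emptyset$. So $P$ contains the changes that trigger the rule, $Q$ those that satisfy it, and $H\subseteq Q$ those that it recommends. Since $U$ is a weak repair, $Q$ is nonempty.

**Definition 3.** A *system* $(U,\Gamma)$ consists of a finite consistent set $U$ of actions and a set $\Gamma$ of *clauses* $(P,Q,H)$, where $P,Q\subseteq U$ are disjoint, $Q\neq\emptyset$ and $H\subseteq Q$. A clause is *violated at* $V\subseteq U$ if $P\subseteq V$ and $Q\cap V=\emptyset$. The *reduct* of $(\mathit{DB},\eta,U)$ is the system on $U$ whose clauses are the triples of the live rules.

We write $P\to x$ for the clause $(P,\{x\},\{x\})$. A clause $\emptyset\to x$ is a *fact*, and a clause $\{y\}\to x$ is a *link*.

Every system is a reduct. To see this, let $\mathit{DB}$ consist of the atoms that $U$ deletes, and turn each clause into a rule with body $\mathsf{lit}(P)\cup\mathsf{lit}(Q^D)$ and head $H$. When $H$ is empty, add $\neg z$ to the body and use the head $+z$, for a new atom $z$.

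**Example 4.** The following instance is discussed in [10, 11]. Take $\mathit{DB}=\{a,b\}$ and
$$\eta=\{a,\neg b\supset-a;\quad \neg a,b\supset-b;\quad a,\neg c\supset+c;\quad b,\neg c\supset+c\}.$$
For the founded repair $U=\{-a,-b\}$, the reduct consists of the links $\{-b\}\to-a$ and $\{-a\}\to-b$ and the clauses $(\emptyset,\{-a\},\emptyset)$ and $(\emptyset,\{-b\},\emptyset)$.

**The postulates.** The first postulate allows us to speak of accepted systems, and the others are phrased in that language.

**Definition 5.** A semantics is *structural* if it is non-trivial and satisfies the following.

- **Locality.** Whether $U$ is accepted for $\langle\mathit{DB},\eta\rangle$ depends only on the reduct.
- **Monotonicity.** Say that $\Gamma'$ *dominates* $\Gamma$ if for each $(P,Q,H)\in\Gamma$ there is $(P',Q,H')\in\Gamma'$ with $P'\subseteq P$ and $H\subseteq H'$. If $(U,\Gamma)$ is accepted and $\Gamma'$ dominates $\Gamma$, then $(U,\Gamma')$ is accepted.
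- **Substitution.** Let $h$ map $U$ onto a consistent set $U'$ of actions. If $(U,\Gamma)$ is accepted, then so is $(U',h(\Gamma))$, where
$$h(\Gamma)=\{(h(P),h(Q),h(H))\mid(P,Q,H)\in\Gamma,\ h(P)\cap h(Q)=\emptyset\}.$$
- **Modularity.** Let $(U,\Gamma)$ and $(U',\Gamma')$ be systems on disjoint sets of atoms. Choose a *trigger* $E\subseteq U$, and a set of *waiting* clauses among the $(P,Q,H)\in\Gamma$ with $E\subseteq P$. The *composite* is the system on $U\cup U'$ obtained from $\Gamma\cup\Gamma'$ by adding $E$ to the first component of each clause of $\Gamma'$, and $U'$ to the first component of each waiting clause. The composite is accepted iff both systems are.

Locality disregards rules that are never applicable on the way to $U(\mathit{DB})$, literals that remain true throughout, and the identity of recommended actions that $U$ does not use.

Monotonicity says that a repair is not lost when the case for it improves. We may add rules that it satisfies, add actions to heads, or let rules be triggered by fewer changes.

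For bijective $h$, Substitution expresses invariance under renaming and under shifting [8], which exchanges an atom with its negation. In general, it allows changed atoms to be identified, and rules whose bodies become contradictory then disappear. Given Monotonicity and the bijective case, it would suffice to allow the identification of two actions joined by links in both directions, since such links can always be added. Such actions update two synchronized copies of one piece of data.

Modularity describes a procedure call. The second module starts once the changes in $E$ have happened, and some rules of the first module wait for it to finish. The condition $E\subseteq P$ ensures that no rule waits for a module that has not started. When $E$ is empty and no clause waits, the composite is a disjoint union, as in parallelization [9].

**Example 6.** Founded repairs violate Substitution. Identifying the two actions in Example 4 leaves the single clause $(\emptyset,\{-a\},\emptyset)$, for which $\{-a\}$ is not founded.

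Justified repairs violate Locality. For $\mathit{DB}=\emptyset$ and the rule $\neg a,\neg z\supset+z$, the repair $\{+a\}$ is not justified. It becomes justified if we add $a,\neg a\supset+a\mid-a$, a rule that is applicable in no database.

## 4 Semantics as Tests

We now describe all structural semantics. The description uses the clauses that are violated after part of a repair has been executed.

**Definition 7.** A *pattern* is a set of pairs $(Q,H)$, with $Q\ne\emptyset$ and $H\subseteq Q$, over a finite consistent set of actions. A *homomorphism* from $\Pi$ to $\Pi'$ is a map $h$ on the actions of $\Pi$ such that, for each $(Q,H)\in\Pi$, there is $(h(Q),H')\in\Pi'$ with $h(H)\subseteq H'$. We write $\Pi\to\Pi'$ if one exists.

A *test* is a nonempty class $\mathcal C$ of patterns such that $\Pi\in\mathcal C$ and $\Pi\to\Pi'$ imply $\Pi'\in\mathcal C$. For a system $(U,\Gamma)$ and $V\subseteq U$, put
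$$\Gamma/V=\{(Q,H)\mid\text{some }(P,Q,H)\in\Gamma\text{ is violated at }V\}.$$
The semantics $\mathcal S_{\mathcal C}$ accepts $(U,\Gamma)$ iff $\Gamma/V\in\mathcal C$ for every $V\subsetneq U$.

A pair $(Q,H)$ is *active* if $H\neq\emptyset$, *full* if $H=Q$, and *unit* if $|Q|=1$. It is *definite* if it is both unit and full. Every pattern has a constant homomorphism to a definite pair. Hence every test contains all patterns that have a definite pair.

**Loops.** Let $X$ be a nonempty finite consistent set that contains the actions of $\Pi$. The *loop* $L(X,\Pi)$ is the system on $X$ with the clauses $(\emptyset,Q,H)$ for $(Q,H)\in\Pi$, together with all links between distinct elements of $X$. In a loop, any one action triggers all the others, so the only question is whether $\Pi$ is a sufficient reason to begin. The next two lemmas show that a structural semantics is determined by its answers to this question.

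**Lemma 8.** A structural semantics accepts $(U,\Gamma)$ iff it accepts $L(U\setminus V,\Gamma/V)$ for every $V\subsetneq U$.

**Lemma 9.** If a structural semantics accepts $L(X,\Pi)$, and $\Pi\to\Pi'$, then it accepts every loop $L(X',\Pi')$.

**Theorem 10.** The map $\mathcal C\mapsto\mathcal S_{\mathcal C}$ is a bijection from tests to structural semantics.

**Particular tests.** Each of the following conditions is preserved by homomorphisms, and so defines a structural semantics.

| Semantics | Each pattern $\Gamma/V$ with $V\subsetneq U$ must contain |
|---|---|
| $\mathcal W$ | (no requirement) |
| $\mathcal R$ | some pair |
| $\mathcal G$ | an active pair |
| $\mathcal A$ | a full pair |
| $\mathcal P$ | a unit pair |
| $\mathcal J$ | a definite pair |

**Lemma 11.** The semantics $\mathcal W$, $\mathcal R$ and $\mathcal G$ accept the weak repairs, the repairs and the grounded repairs, respectively. The semantics $\mathcal J$ accepts the justified repairs for $\langle\mathit{DB},\mathcal N(\eta)\rangle$. If no head in $\eta$ contains the dual of an action of the weak repair $U$, then $\mathcal A$ accepts $U$ iff $U$ is justified.

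The test for $\mathcal A$ is the counterpart of the absence of unfounded sets, which characterizes answer sets of disjunctive programs [17]. Since $\mathcal A\subseteq\mathcal G$, Lemma 11 also locates the source of the disagreement found in [10]: a justified repair can fail to be grounded only if some head offers to undo one of its actions. The semantics $\mathcal P$ ignores heads. It asks that $U$ follow by unit propagation once the atoms that it leaves unchanged are fixed.

The representation gives a first characterization of grounded repairs.

**Corollary 12.** Every structural semantics contains $\mathcal J$, and is either contained in $\mathcal G$ or contains $\mathcal P$. Consequently, $\mathcal G$ is the largest structural semantics whose accepted repairs use only actions that occur in heads.

For a structural semantics, then, the modest demand that each action occur in some head already implies that every accepted repair is grounded. Founded, well-founded and justified repairs all meet this demand, and [10] shows that none of them is contained in $\mathcal G$. So none of them is structural.

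The four postulates still leave a great deal of freedom.

**Corollary 13.** There are continuum many structural semantics between $\mathcal J$ and $\mathcal A$.

## 5 Abbreviations

A test may depend on the length of rules, or on the way their atoms overlap. Both features change when auxiliary atoms are introduced. For instance, we can store the disjunction of $b_1$ and $b_2$ in a new atom $w$, maintained by
$$b_1,\neg w\supset+w;\qquad b_2,\neg w\supset+w;\qquad w,\neg b_1,\neg b_2\supset+b_1\mid+b_2.$$
A rule may then use $\neg w$ in place of $\neg b_1,\neg b_2$, and $+w$ in place of $+b_1\mid+b_2$. Our last postulate asks that this be harmless when the repair performs the abbreviated actions.

**Definition 14.** Let $c=(P,Q,H)$ be a clause of $(U,\Gamma)$. Let $B\subseteq Q$ be nonempty, with $B\subseteq H$ or $B\cap H=\emptyset$, and let $q$ be the insertion of a new atom. Put $Q'=(Q\setminus B)\cup\{q\}$. Put $H'=(H\setminus B)\cup\{q\}$ if $B\subseteq H$, and $H'=H$ otherwise.

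The *abbreviated system* on $U\cup\{q\}$ is obtained by replacing $c$ with $(P,Q',H')$ and adding the clause $(\{q\},B,B)$ and the links $\{b\}\to q$ for $b\in B$. The postulate of **Abbreviation** says that it is accepted iff $(U,\Gamma)$ is.

We sort pairs into five *kinds*:

- $\mathsf f$: definite;
- $\mathsf u$: unit and inactive;
- $\mathsf d$: full and not unit;
- $\mathsf g$: active and not full;
- $\mathsf r$: inactive and not unit.

**Lemma 15.** If $\mathcal S_{\mathcal C}$ satisfies Abbreviation, then membership of a pattern in $\mathcal C$ depends only on the kinds of pairs that occur in it.

**Theorem 16.** Exactly eight structural semantics satisfy Abbreviation, namely
$$\mathcal J,\quad\mathcal A\cap\mathcal P,\quad\mathcal G\cap\mathcal P,\quad\mathcal P,\quad\mathcal A,\quad\mathcal G,\quad\mathcal R,\quad\mathcal W.$$

In the following picture, arrows denote strict inclusions.
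$$
\begin{array}{ccccccccc}
 & & \mathcal A & \longrightarrow & \mathcal G & \longrightarrow & \mathcal R & \longrightarrow & \mathcal W\\
 & & \uparrow & & \uparrow & & \uparrow & & \\
\mathcal J & \longrightarrow & \mathcal A\cap\mathcal P & \longrightarrow & \mathcal G\cap\mathcal P & \longrightarrow & \mathcal P & &
\end{array}
$$

**Choosing among the eight.** With a complete list in hand, the criteria of Definition 2 become characterizations.

**Corollary 17.** Let $\mathcal S$ be a structural semantics that satisfies Abbreviation.

1. $\mathcal S$ is head-sensitive iff $\mathcal S\subseteq\mathcal G$.
2. $\mathcal S$ is stratifiable iff it is $\mathcal J$, $\mathcal A$ or $\mathcal G$.
3. $\mathcal S$ is conservative iff it is $\mathcal A$, $\mathcal G$ or $\mathcal R$.
4. $\mathcal S$ is stratifiable, conservative and invariant under normalization iff $\mathcal S=\mathcal G$.
5. Suppose that $\mathcal S$ is head-sensitive. Deciding whether a given weak repair is accepted takes polynomial time if $\mathcal S=\mathcal J$, and is coNP-complete otherwise.

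Each requirement in item 4 excludes exactly one rival. Stratifiability excludes $\mathcal R$, conservativity excludes $\mathcal J$, and invariance under normalization excludes $\mathcal A$.

None of the postulates on systems can be omitted from Theorem 16.

**Lemma 18.** For each of Monotonicity, Substitution, Modularity and Abbreviation, there is a non-trivial semantics that violates it and satisfies Locality and the other three.

## 6 Semantics Determined by the Operator

The fixpoint approach of [10] rests on the idea that the meaning of a set of AICs lies in its operator. We now set Abbreviation aside and adopt this idea instead. We impose it only on normal sets, where the operator is deterministic.

**Definition 19.** A semantics $\mathcal S$ is *extensional* if $\mathcal S(\mathit{DB},\eta)=\mathcal S(\mathit{DB},\eta')$ whenever $\eta$ and $\eta'$ are normal and $\mathcal T_\eta^{\mathit{DB}}=\mathcal T_{\eta'}^{\mathit{DB}}$.

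The two operators are equal exactly when $\eta$ and $\eta'$ propose the same actions in every database.

**Theorem 20.** The extensional structural semantics are exactly $\mathcal W$, $\mathcal R$ and $\mathcal G$. In particular, $\mathcal G$ is the only structural semantics that is extensional and head-sensitive.

Fixpoints, minimal fixpoints and grounded fixpoints therefore exhaust the structural ways of selecting repairs from the operator.

Although Definition 19 mentions only normal AICs, the theorem determines the semantics on all AICs. Suppose that a notion of groundedness for non-deterministic operators extends the deterministic one and induces a structural semantics. Then it selects the same repairs as the definition by unions in [10]. Invariance under normalization, which served there to motivate that definition, is here a consequence.

## 7 Conclusions and Future Work

For finite sets of ground AICs, we have represented every structural semantics as a test applied to all partial executions of a repair. Abbreviation leaves eight such semantics, and extensionality leaves three. Grounded repairs are singled out in both lists, and they form the largest structural semantics that confines itself to the actions in rule heads. Relative to our postulates, this proves the case for grounded repairs that was made in [10]. It also identifies the price: among the head-sensitive members of the eight, only the justified repairs of the normalized rules can be recognized in polynomial time, unless $\mathrm P=\mathrm{NP}$.

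The proof of Lemma 8 proceeds by induction over the subsets of a finite repair. It remains open which additional postulates give a similar classification for infinite repairs or for operators on arbitrary complete lattices. The same question can be asked of three-valued semantics such as those in [2].

## Appendix

The proofs follow the order of the statements. By Substitution, a structural semantics gives the same verdict on isomorphic systems, so we may always pass to a copy on new atoms. We will also use the following observation.

**(F)** *A structural semantics accepts the system $F(U)=(U,\{\emptyset\to x\mid x\in U\})$, for every finite consistent $U$.*

Indeed, it accepts some system with a nonempty set of actions. Map all those actions to one action $x$. Every surviving clause has the form $(\emptyset,\{x\},H)$, so $F(\{x\})$ is accepted by Monotonicity. Disjoint unions give $F(U)$ for nonempty $U$. Finally, $F(\{x\})$ is the disjoint union of itself and $F(\emptyset)$, so $F(\emptyset)$ is accepted by Modularity.

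**Proof (Lemma 8).** The only system on $U=\emptyset$ is $F(\emptyset)$, so assume $U\neq\emptyset$.

*Replacing a clause.* Let $c=(P,Q,H)$ be a clause of an accepted system, and let $E\subseteq P$ and $x\in Q$. We claim that replacing $c$ by $E\to x$ preserves acceptance. Compose the system with $F(\{y\})$, for a new action $y$, with trigger $E$ and with $c$ as the only waiting clause. This replaces $c$ by $(P\cup\{y\},Q,H)$ and $E\to y$. Now substitute $x$ for $y$. The first clause disappears because $x\in Q$, and the second becomes $E\to x$.

*Direct implication.* Let $(U,\Gamma)$ be accepted, let $V\subsetneq U$, and put $X=U\setminus V$. We replace, one at a time, the clauses $(P,Q,H)$ of $\Gamma$ that are not violated at $V$.

- If $Q$ contains some $v\in V$, replace the clause by $\emptyset\to v$.
- Otherwise $Q\subseteq X$, and $P$ contains some $y\in X$. Choose $x\in Q$ and replace the clause by $\{y\}\to x$.

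The resulting system is accepted. Each of its clauses is a fact on $V$, a link within $X$, or a clause of $\Gamma$ violated at $V$. It is therefore dominated by the disjoint union of $F(V)$ and $L(X,\Gamma/V)$. This union is accepted by Monotonicity, and so the loop is accepted by Modularity.

*Converse implication.* Suppose that all the loops are accepted. List the proper subsets of $U$ as $V_1,\dots,V_m$ in order of nondecreasing size, and put
$$\Gamma_i=\Gamma\cup\{V_j\to x\mid j>i,\ x\in U\setminus V_j\}\qquad(0\le i\le m).$$
Since $V_1=\emptyset$, the set $\Gamma_0$ contains all facts on $U$. Hence $(U,\Gamma_0)$ is accepted, by (F) and Monotonicity.

Assume that $(U,\Gamma_{i-1})$ is accepted, and write $V=V_i$ and $X=U\setminus V$. Compose it with a copy of $L(X,\Gamma/V)$ on new atoms, with trigger $V$ and waiting clauses $V\to x$ for $x\in X$. Then apply the substitution that fixes $U$ and sends each copied action to its original. The result is accepted, and we examine its clauses.

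- Each waiting clause $V\to x$ has acquired the copy of $x$ in its first component, and so disappears.
- The other clauses of $\Gamma_{i-1}$ are unchanged and belong to $\Gamma_i$.
- A link of the loop becomes $V\cup\{y\}\to x$, with $x,y\in X$ distinct. The set $V\cup\{y\}$ is a proper subset of $U$ that is larger than $V$, so this clause belongs to $\Gamma_i$.
- Every other clause of the loop becomes $(V,Q,H)$ with $(Q,H)\in\Gamma/V$. By definition of $\Gamma/V$, there is $(P,Q,H)\in\Gamma$ with $P\subseteq V$.

Thus $\Gamma_i$ dominates the result, and $(U,\Gamma_i)$ is accepted. Since $\Gamma_m=\Gamma$, the proof is complete. ∎

**Proof (Lemma 9).** We may assume that $X$ and $X'$ have no atom in common. Fix $x_0\in X$, and compose $L(X,\Pi)$ with $F(X')$, with trigger $\{x_0\}$ and no waiting clauses. This adds the links $\{x_0\}\to y$ for $y\in X'$.

Extend a homomorphism $\Pi\to\Pi'$ arbitrarily to a map $X\to X'$, and then by the identity on $X'$. We obtain a surjection $X\cup X'\to X'$. Under it, every link disappears or becomes a link within $X'$, and the clauses coming from $\Pi$ become dominated by those coming from $\Pi'$. By Substitution and Monotonicity, $L(X',\Pi')$ is accepted. ∎

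**Proof (Theorem 10).** *Each $\mathcal S_{\mathcal C}$ is structural.* Locality holds by definition, and $F(\{x\})$ is accepted. If $\Gamma'$ dominates $\Gamma$, then the identity is a homomorphism $\Gamma/V\to\Gamma'/V$ for every $V$, which gives Monotonicity.

For Substitution, let $V'\subsetneq U'$ and put $V=h^{-1}(V')$. Then $V\subsetneq U$, since $h$ is onto. If $(P,Q,H)$ is violated at $V$, then $h(P)\subseteq V'$ and $h(Q)\cap V'=\emptyset$, so its image survives and is violated at $V'$. Hence $\Gamma/V\to h(\Gamma)/V'$.

For Modularity, let $\Delta$ be the set of clauses of the composite. For $V\subseteq U$ and $V'\subseteq U'$ we have
$$\Delta/(V\cup U')=\Gamma/V\qquad\text{and}\qquad\Delta/(U\cup V')=\Gamma'/V'.$$
So acceptance of the composite implies acceptance of both systems. Conversely, suppose that both are accepted, and let $V\cup V'\subsetneq U\cup U'$.

- If $V'=U'$, then $V\neq U$ and the first equality applies.
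- If $V'\ne U'$ and $E\subseteq V$, then $\Delta/(V\cup V')\supseteq\Gamma'/V'$.
- If $E\not\subseteq V$, then $V\neq U$ and no clause of $\Gamma$ violated at $V$ is a waiting clause. Hence $\Delta/(V\cup V')\supseteq\Gamma/V$.

In each case $\Delta/(V\cup V')\in\mathcal C$.

*Injectivity.* The pattern of $L(X,\Pi)$ at $\emptyset$ is $\Pi$. At every other proper subset of $X$ a link is violated, which supplies a definite pair. Therefore
$$\mathcal S_{\mathcal C}\text{ accepts }L(X,\Pi)\iff\Pi\in\mathcal C,\tag{1}$$
and $\mathcal S_{\mathcal C}$ determines $\mathcal C$.

*Surjectivity.* Given a structural semantics $\mathcal S$, let $\mathcal C$ consist of the patterns $\Pi$ for which $\mathcal S$ accepts some loop $L(X,\Pi)$. This class is nonempty, because $F(\{x\})$ is a loop. By Lemma 9, it is a test, and $\mathcal S$ accepts every loop over each of its members. Lemma 8 now gives $\mathcal S=\mathcal S_{\mathcal C}$. ∎

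**Proof (Lemma 11).** The claim for $\mathcal W$ is immediate. A set $V\subseteq U$ is a weak repair iff $\Gamma/V=\emptyset$, which gives the claim for $\mathcal R$. A rule applicable in $V(\mathit{DB})$ has $H\subseteq Q\subseteq U\setminus V$. Its pair is thus active iff its head meets $U\setminus V$, which gives the claim for $\mathcal G$.

The sets between $\mathsf{ne}$ and $U\cup\mathsf{ne}$ are the sets $V\cup\mathsf{ne}$ with $V\subseteq U$. Say that $r$ *obstructs* $V$ if $\mathsf{nup}(r)\subseteq\mathsf{lit}(V\cup\mathsf{ne})$ and $\mathsf{head}(r)$ is disjoint from $V\cup\mathsf{ne}$. We claim that, if $\mathsf{head}(r)\cap U^D=\emptyset$ or $r$ is normal, then $r$ obstructs $V$ iff it is applicable in $V(\mathit{DB})$ and its pair is full.

First let $\mathsf{head}(r)\cap U^D=\emptyset$. If $r$ obstructs $V$, then its head is contained in $(U\setminus V)\cup\mathsf{ne}^D$, so all its body literals hold in $V(\mathit{DB})$. Moreover, $\mathsf{nup}(r)$ is disjoint from $\mathsf{lit}(U^D)$, so $Q=H$. Conversely, let $r$ be applicable in $V(\mathit{DB})$ with $Q=H$. Its head actions change $V(\mathit{DB})$, and so lie outside $V\cup\mathsf{ne}$. Each literal of $\mathsf{nup}(r)$ holds in $V(\mathit{DB})$ and is not in $\mathsf{lit}(U^D)$, and so lies in $\mathsf{lit}(V\cup\mathsf{ne})$.

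It remains to consider a normal rule with head $\alpha^D$, where $\alpha\in U$. Such a rule has no full pair. It also obstructs no $V$, since otherwise its whole body would hold in $U(\mathit{DB})$. This proves the claim.

Now $U$ is justified iff $U$ is unobstructed and every $V\subsetneq U$ is obstructed. The statement about $\mathcal A$ follows. Furthermore, a live rule has a normalized rule with a full pair iff its own pair is definite. So $\mathcal J$ accepts exactly the justified weak repairs for $\mathcal N(\eta)$. These are repairs, because $\mathcal J\subseteq\mathcal R$. ∎

**Proof (Corollary 12).** Every test contains the patterns with a definite pair, so $\mathcal J\subseteq\mathcal S_{\mathcal C}$. If every member of $\mathcal C$ has an active pair, then $\mathcal S_{\mathcal C}\subseteq\mathcal G$. Otherwise, some member has a homomorphism to $\{(\{x\},\emptyset)\}$, and hence to every pattern with a unit pair. Then $\mathcal P\subseteq\mathcal S_{\mathcal C}$.

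The semantics $\mathcal P$ accepts $\{+a\}$ for $\langle\emptyset,\{\neg a,\neg z\supset+z\}\rangle$, although $+a$ occurs in no head. On the other hand, each action $\alpha$ of a grounded repair $U$ occurs in a head, as we see by taking $V=U\setminus\{\alpha\}$. ∎

**Proof (Corollary 13).** There is an infinite family of finite connected graphs, each with at least one edge, with no homomorphism between any two distinct members [16]. Represent a graph $K$ by the pattern $\Pi_K$ that has a pair $(e,e)$ for each edge $e$. Homomorphisms between these patterns are exactly graph homomorphisms.

For a nonempty subfamily $I$, let $\mathcal C_I$ consist of the patterns $\Pi$ with $\Pi_K\to\Pi$ for some $K\in I$. This is a test, and each of its members has a full pair. For $K$ in the family, $\Pi_K\in\mathcal C_I$ iff $K\in I$. The tests are therefore distinct, and Theorem 10 applies. ∎

**Proof (Lemma 15).** Let $p=(Q,H)\in\Pi$. Abbreviate $B$ in the clause $(\emptyset,Q,H)$ of a loop $L(X,\Pi)$, and write $p'=(Q',H')$. The abbreviated system has the pattern $(\Pi\setminus\{p\})\cup\{p'\}$ at $\emptyset$, and the pattern $(\Pi\setminus\{p\})\cup\{(B,B)\}$ at $\{q\}$. Every other proper subset of $X\cup\{q\}$ meets $X$ and violates a link. By (1) and Abbreviation,
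$$\Pi\in\mathcal C\iff(\Pi\setminus\{p\})\cup\{p'\}\in\mathcal C\ \text{ and }\ (\Pi\setminus\{p\})\cup\{(B,B)\}\in\mathcal C.\tag{2}$$

*Overlaps are irrelevant.* The *shape* of $(Q,H)$ is $(|H|,|Q\setminus H|)$. For a finite set $\Sigma$ of shapes, let $\Pi_\Sigma$ have one pair of each shape in $\Sigma$, on pairwise disjoint sets of actions. Call $\Sigma$ *good* if $\Pi_\Sigma\in\mathcal C$.

We claim that a pattern $\Pi$ is in $\mathcal C$ iff its set $\Sigma$ of shapes is good. One direction follows from $\Pi_\Sigma\to\Pi$. For the other, apply (2) repeatedly with $|B|=1$, replacing each occurrence of an action in a pair by a new action. We obtain a member of $\mathcal C$ whose pairs are disjoint and have the same shapes as before. It has a homomorphism to $\Pi_\Sigma$.

*Two closure rules.* For shapes $s$ and $t$, write $s\le t$ if $\Pi_{\{s\}}\to\Pi_{\{t\}}$. Write $\Sigma\le\Sigma'$ if each shape in $\Sigma$ is below some shape in $\Sigma'$.

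- **(R1)** If $\Sigma$ is good and $\Sigma\le\Sigma'$, then $\Sigma'$ is good.
- **(R2)** Suppose that $\Sigma\cup\{(i,j)\}$ and $\Sigma\cup\{(2,0)\}$ are good. If $i\ge1$, then $\Sigma\cup\{(i+1,j)\}$ is good. If $j\ge1$, then $\Sigma\cup\{(i,j+1)\}$ is good.

Rule (R1) holds because the pairs of $\Pi_\Sigma$ can be mapped independently. For (R2), add to $\Pi_\Sigma$ a pair $(Q,H)$ of the larger shape on new actions. Then apply (2) from right to left, with a two-element set $B\subseteq H$ or $B\subseteq Q\setminus H$, respectively.

*Lengths are irrelevant.* Identify each kind with its smallest shape:
$$\mathsf f=(1,0),\quad\mathsf u=(0,1),\quad\mathsf d=(2,0),\quad\mathsf g=(1,1),\quad\mathsf r=(0,2).$$
The order among these five is generated by $\mathsf r\le\mathsf g\le\mathsf d\le\mathsf f$ and $\mathsf r\le\mathsf u\le\mathsf f$. Every shape is below its kind. By (R1), if $\Sigma$ is good, then so is its set of kinds.

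Conversely, suppose that $\Sigma_0\cup\{t\}$ is good, with $t\in\{\mathsf d,\mathsf g,\mathsf r\}$. Then $\Sigma_0\cup\{\mathsf d\}$ is good by (R1). Rule (R2) now lets us increase the nonzero coordinates of $t$ as often as we like. So $\Sigma_0\cup\{s\}$ is good for every shape $s$ of kind $t$.

Assume that the set of kinds of $\Sigma$ is good. Replace each of its non-unit kinds in turn by a shape of that kind from $\Sigma$. We obtain a good subset of $\Sigma$, and so $\Sigma$ is good by (R1). ∎

**Proof (Theorem 16).** *There are at most eight.* By Theorem 10 we may consider a semantics $\mathcal S_{\mathcal C}$ that satisfies Abbreviation, and we keep the notation of the previous proof. Under the preorder $\le$, every set of kinds is equivalent to exactly one of
$$\emptyset,\quad\{\mathsf r\},\quad\{\mathsf g\},\quad\{\mathsf d\},\quad\{\mathsf u\},\quad\{\mathsf u,\mathsf g\},\quad\{\mathsf u,\mathsf d\},\quad\{\mathsf f\}.\tag{3}$$
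The good members of this list form a nonempty upward closed family, which determines $\mathcal C$. We show that any two of them have a good common lower bound. Only three pairs in (3) are incomparable.

- If $\{\mathsf u\}$ and $\{\mathsf d\}$ are good, then (R2) with $\Sigma=\emptyset$ shows that $\{\mathsf r\}$ is good.
- If $\{\mathsf u\}$ and $\{\mathsf g\}$ are good, then $\{\mathsf d\}$ is good by (R1), and again $\{\mathsf r\}$ is good.
- If $\{\mathsf u,\mathsf g\}$ and $\{\mathsf d\}$ are good, then so is $\{\mathsf g,\mathsf d\}$. Rule (R2) with $\Sigma=\{\mathsf g\}$ shows that $\{\mathsf g,\mathsf r\}$ is good. Hence $\{\mathsf g\}$ is good, by (R1).

So (3) has a least good member, and $\mathcal C$ consists of the patterns whose set of kinds lies above it. In the order of (3), the eight possibilities give
$$\mathcal W,\quad\mathcal R,\quad\mathcal G,\quad\mathcal A,\quad\mathcal P,\quad\mathcal G\cap\mathcal P,\quad\mathcal A\cap\mathcal P,\quad\mathcal J.$$
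Their tests are distinct, so by Theorem 10 they are distinct structural semantics.

*All eight satisfy Abbreviation.* This is clear for $\mathcal W$, and the postulate is preserved by intersections. Each of the remaining five tests asks for a pair with a property $\varphi$, which is the trivial property or that of being active, full, unit or definite. In the notation of Definition 14, put $p=(Q,H)$ and $p'=(Q',H')$. In all five cases,
$$\varphi(p)\iff\varphi(p')\text{ and }\varphi((B,B)).\tag{4}$$
Indeed, $(B,B)$ is active and full, $p'$ is active or full exactly when $p$ is, and $|Q|=|Q'|+|B|-1$.

Fix $V\subseteq U$. We compare $\Gamma/V$ with the patterns of the abbreviated system at $V$ and at $V\cup\{q\}$.

If $V$ meets $B$, then the first of these patterns has a definite pair, and the second equals $\Gamma/V$. This case includes $V=U$.

If $V\cap B=\emptyset$, put $\Pi_0=(\Gamma\setminus\{c\})/V$. When $c$ is not violated at $V$, we have $\Gamma/V=\Pi_0$, and the two patterns are $\Pi_0$ and $\Pi_0\cup\{(B,B)\}$. When $c$ is violated at $V$, we have $\Gamma/V=\Pi_0\cup\{p\}$, and the two patterns are $\Pi_0\cup\{p'\}$ and $\Pi_0\cup\{(B,B)\}$. In both situations, using (4) for the second, the two patterns pass the test iff $\Gamma/V$ does.

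Hence the two systems receive the same verdict. ∎

**Proof (Corollary 17).** All examples in this proof have $\mathit{DB}=\emptyset$.

*Item 1.* The tests for $\mathcal W$, $\mathcal R$ and $\mathcal P$ do not depend on heads, and these semantics are not contained in $\mathcal G$. The other five are contained in $\mathcal G$. They accept $\{+a\}$ for the rule $\neg a,\neg z\supset+a$, and reject it for the rule $\neg a,\neg z\supset+z$.

*Item 2.* Let $\mathcal S$ be $\mathcal J$, $\mathcal A$ or $\mathcal G$, and let $\eta_1\prec\eta_2$. A *witness at* $V$ is a rule applicable in $V(\mathit{DB})$ whose pair is definite, full or active, respectively. The pair of an applicable rule depends only on the rule and on the set $U\setminus V$ of remaining actions. Every witness has a head action in that set.

The atoms of $U_1$ occur in $\eta_1$, and those of $U_2$ do not. Hence $U_1\cup U_2$ is a weak repair for $\langle\mathit{DB},\eta_1\cup\eta_2\rangle$ iff $U_1$ is one for $\langle\mathit{DB},\eta_1\rangle$ and $U_2$ is one for $\langle U_1(\mathit{DB}),\eta_2\rangle$.

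Suppose that $U$ is accepted. Then $U=U_1\cup U_2$, because $\mathcal S\subseteq\mathcal G$. For $V_1\subsetneq U_1$, a witness at $V_1\cup U_2$ has a head action in $U_1$. It therefore lies in $\eta_1$, and is a witness at $V_1$ for $U_1$. For $V_2\subsetneq U_2$, a witness at $U_1\cup V_2$ has a head action in $U_2$. It therefore lies in $\eta_2$, and is a witness at $V_2$ for $U_2$.

Conversely, suppose that $U=U_1\cup U_2$ and that both parts are accepted. Let $V\subsetneq U$. If $U_1\not\subseteq V$, then a witness at $V\cap U_1$ for $U_1$ is a witness at $V$, because it mentions no atom of $U_2$. Otherwise, a witness at $V\cap U_2$ for $U_2$ is a witness at $V$. So $\mathcal S$ is stratifiable.

For $\eta_1=\{\neg c\supset+c\}$ and $\eta_2=\{c,\neg a,\neg z\supset+z\}$, the semantics $\mathcal W$, $\mathcal R$ and $\mathcal P$ accept $\{+c,+a\}$, although $+a$ occurs in no head. Next, take
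$$\eta_1=\{\neg a,\neg b\supset+a\mid+b;\quad a,\neg b\supset-a\mid+b;\quad\neg a,b\supset+a\mid-b\}\tag{5}$$
and $\eta_2=\{\neg a,\neg z\supset+z\}$. Both $\mathcal A\cap\mathcal P$ and $\mathcal G\cap\mathcal P$ accept $U=\{+a,+b\}$ for $\eta_1\cup\eta_2$. They reject $U_1=U$ for $\eta_1$, where the pattern at $\emptyset$ is $\{(U,U)\}$. So none of these five semantics is stratifiable.

*Item 3.* With maximal heads every pair is full, so $\mathcal A$, $\mathcal G$ and $\mathcal R$ coincide. The set (5) has maximal heads, and its repair $\{+a,+b\}$ is rejected by every semantics contained in $\mathcal P$. Finally, $\mathcal W$ accepts nonempty sets for $\eta=\emptyset$.

*Item 4.* By items 2 and 3, only $\mathcal A$ and $\mathcal G$ remain. Definition 1 shows that $\mathcal G$ is invariant under normalization. The semantics $\mathcal A$ accepts $\{+a,+b\}$ for (5). It rejects this set after normalization, when the pattern at $\emptyset$ has no full pair.

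*Item 5.* The semantics $\mathcal J$ accepts $(U,\Gamma)$ iff the least set closed under the clauses of the form $P\to x$ is $U$. This can be checked in polynomial time. For the other four semantics, a subset at which the test fails certifies rejection, so the problem is in coNP.

Deciding whether a given model $M$ of a CNF formula is inclusion-minimal is coNP-complete [6]. Set the atoms outside $M$ to false, and discard the tautologies and the clauses that this assignment satisfies. Each remaining clause has the form $\bigwedge P\to\bigvee Q$, with $P,Q\subseteq M$ disjoint and $Q\ne\emptyset$. Identify atoms with their insertions, and form the system on $M$ with the corresponding clauses $(P,Q,Q)$ and all clauses $(\emptyset,\{x\},\emptyset)$ for $x\in M$. A unit pair is then present at every proper subset, and a pair is active iff it is full. Each of the four semantics accepts this system iff $M$ is minimal. The system can be written as a set of AICs in polynomial time, as described in Section 3. ∎

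**Proof (Lemma 18).** We define each semantics on reducts, so Locality holds. Each accepts $F(\{x\})$, and so is non-trivial.

*Without Monotonicity.* Require a full or inactive pair at every $V\subsetneq U$. This property of pairs is preserved by taking images and satisfies (4). The arguments above for Substitution, Modularity and Abbreviation therefore apply. For $Q=\{x,y\}$, the loop $L(Q,\{(Q,\emptyset)\})$ is accepted and the loop $L(Q,\{(Q,\{x\})\})$ is not.

*Without Substitution.* Require an active pair only at those $V\subsetneq U$ that contain all deletions of $U$. The arguments for Monotonicity, Modularity and Abbreviation restrict to these subsets; for the last, recall that $q$ is an insertion. The system $(\{-a\},\emptyset)$ is accepted and $(\{+a\},\emptyset)$ is not.

*Without Modularity.* Accept $(U,\Gamma)$ iff $U=\emptyset$ or some clause has an empty first component. Domination and substitution preserve this condition, and abbreviation does not affect it. The disjoint union of $F(\{x\})$ and $(\{y\},\emptyset)$ is accepted, but its second part is not.

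*Without Abbreviation.* By Corollary 13 and Theorem 16, some structural semantics violates this postulate. ∎

**Proof (Theorem 20).** Whether a set is a weak repair, a repair or a grounded repair depends only on the actions proposed in each database. So $\mathcal W$, $\mathcal R$ and $\mathcal G$ are extensional.

Conversely, let $\mathcal S_{\mathcal C}$ be extensional. Fix $n\geq1$, and put $\mathit{DB}=\emptyset$, $Q=\{+a_1,\dots,+a_n\}$ and $x=+a_1$. Let $\lambda$ consist of the rules $a_i,\neg a_j\supset+a_j$ for $i\ne j$. Then $Q$ is a weak repair for each of the four normal sets below.

First consider
$$\eta_1=\lambda\cup\{\neg a_1\supset+a_1\}\qquad\text{and}\qquad\eta_1'=\lambda\cup\{\neg a_1,\dots,\neg a_n\supset+a_1\}.$$
Both propose $+a_1$ exactly when $a_1$ is absent, and they agree on all other actions. The reduct of $\eta_1$ is $L(Q,\{(\{x\},\{x\})\})$, which is accepted by (1). Hence $Q$ is accepted for $\eta_1'$, whose pattern at $\emptyset$ is $\{(Q,\{x\})\}$. This pattern is therefore in $\mathcal C$. As $n$ is arbitrary, $\mathcal C$ contains every pattern with an active pair. If it contains nothing else, then $\mathcal S_{\mathcal C}=\mathcal G$.

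Otherwise, $\mathcal C$ contains a pattern without active pairs, and so it contains $\{(\{x\},\emptyset)\}$. Consider
$$\eta_2=\lambda\cup\{\neg a_1,\neg z\supset+z\},$$
$$\eta_2'=\lambda\cup\{\neg a_1,\dots,\neg a_n,\neg z\supset+z\}\cup\{a_i,\neg a_1,\neg z\supset+z\mid 1<i\le n\}.$$
Both propose $+z$ exactly when $a_1$ and $z$ are absent, and they agree on all other actions. The reduct of $\eta_2$ is $L(Q,\{(\{x\},\emptyset)\})$, which is accepted by (1). Hence $Q$ is accepted for $\eta_2'$, whose pattern at $\emptyset$ is $\{(Q,\emptyset)\}$. As $n$ is arbitrary, $\mathcal C$ contains every nonempty pattern. Thus $\mathcal S_{\mathcal C}$ is $\mathcal W$ if $\mathcal C$ contains the empty pattern, and $\mathcal R$ if it does not.

Of these three semantics, only $\mathcal G$ is head-sensitive, by Corollary 17. ∎
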